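\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Interaction Decompositions with Uncorrelated Orders for Continuous, Categorical and Mixed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interaction decomposition (ID), in the sense of Iwasawa and Matsumori, splits a prediction function into terms that are orthogonal only in an operational sense. We ask for which feature distributions some ID also makes terms of different orders uncorrelated. For positive continuous densities on compact feature spaces, this happens exactly when the conditional density of each feature is additive in the others. We then solve this condition. For continuous features, each value of a feature must select at most one partner, and dependence arises only when two features select each other. Every dependence graph occurs with a smooth density, whereas an analytic density forces independent blocks of at most two features. For arbitrary feature spaces, every connected solution with at least five features is an urn, an Ising ring, a member of a new family that we call books, or a patchwork of pairs and triples. The number five is sharp.
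\end{abstract}

\section{Introduction}
Iwasawa and Matsumori (2024) proposed six requirements for splitting a prediction function into main and interaction effects, and called a method that meets them an interaction decomposition (ID). They showed that accumulated local effects (Apley \& Zhu, 2020) is an ID and constructed several others. One requirement, operational orthogonality, says that a term releases nothing into the other terms when it is decomposed again. It does not make the terms uncorrelated.

We ask when the freedom in choosing an ID can be used to make terms of \emph{different orders} uncorrelated. The variance of a prediction then splits into a main-effect share, a second-order share, and so on, and every truncation of the ID is a best least-squares surrogate. The question therefore also asks when the ID requirements are compatible with the same authors' maximum interpretation decomposition (MID), which is defined by least squares (see Asashiba et al., 2025).

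Hoeffding (1948) settles the independent case. For dependent features, generalized functional ANOVA makes a term orthogonal to the functions of proper subsets of its own variables (Stone, 1994; Hooker, 2007; Chastaing et al., 2012; Ferrere et al., 2026). Kuskova et al.\ (2026) study least-squares projection onto low orders for Gaussian features. The closest work on orthogonality between orders concerns symmetric statistics of samples without replacement (Bloznelis \& G\"otze, 2001) and of exchangeable sequences (Peccati, 2004). El-Dakkak and Peccati (2008) showed that it characterizes i.i.d.\ and P\'olya sequences among nondeterministic infinite binary exchangeable sequences. El-Dakkak et al.\ (2014) found further examples with more colors, and Sariev and Savov (2024) classified the related exchangeable measure-valued P\'olya sequences. We assume no symmetry, and each feature may have its own space of values. This admits families of solutions that are neither exchangeable nor binary.

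Section 2 sets up the problem. Section 3 states three theorems and the main proposition behind them. Section 4 describes the solutions, Section 5 contains the remaining proofs, and Section 6 concludes.

\section{Formulation}
\subsection{Notations and assumptions}
\begin{itemize}
\item Let $D=\{1,\dots,d\}$ with $d\ge3$. Write $\bx_J=(x_j)_{j\in J}$ and $\setminus J=D\setminus J$.
\item The feature $X_j$ takes values in a compact metric space $\cX_j$ with at least two points, such as a finite set or an interval. Its distribution $\mu_j$ has full support.
\item The joint distribution $\mu$ has a positive continuous density $p$ with respect to $\bigotimes_j\mu_j$. Marginal and conditional densities are also written $p$. Densities and integrals refer to the $\mu_j$, so that $p(x_j)=1$. A function is \emph{centered} if its integral is zero.
\item Because covariances are at issue, $V_J$ denotes the square-integrable functions of $\bx_J$, rather than the bounded ones. Put $V_{\le m}=\sum_{|J|\le m}V_J$, and let $\Pi_m$ be the orthogonal projection onto $V_{\le m}$ in $L^2(\mu)$.
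\item A function is \emph{additive} if it is a sum of functions of one variable. Equivalently, the increment caused by changing one variable does not depend on the others.
\end{itemize}

\subsection{Requirements}
An ID is a family of linear operators $\cH_J:V_D\to V_J$, $J\subseteq D$, with the following properties (Iwasawa \& Matsumori, 2024).
\begin{itemize}
\item[(P1)] $\cH_\emptyset=\E$, and $\E\circ\cH_J=0$ for $J\ne\emptyset$.
\item[(P2)] $\cH_J$ vanishes on $V_{\setminus j}$ for every $j\in J$.
\item[(P3)] $\sum_{K\subseteq J}\cH_K(g)=g$ for $g\in V_J$.
\item[(P4)] $\cH_J\circ\cH_J=\cH_J$.
\item[(P5)] $\cH_K\circ\cH_J=0$ for $K\ne J$.
\item[(P6)] If the features are independent, $\sum_{K\subseteq J}\cH_K(g)=\E[g(\bx_J,\mathbf X_{\setminus J})]$.
\end{itemize}
We add one requirement.
\begin{itemize}
\item[(P7)] Uncorrelated Orders: $\E[\cH_J(f)\,\cH_K(g)]=0$ for all $f,g$ whenever $|J|\ne|K|$.
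\end{itemize}
Demanding this for all $J\ne K$ would force independence, since by (P3) functions of $X_j$ would be uncorrelated with functions of $\mathbf X_{\setminus j}$.

\subsection{Additive distributions}
We call $\mu$ \emph{additive} if $p(x_j\mid\bx_{\setminus j})$ is additive in $\bx_{\setminus j}$ for every $j$ and $x_j$. Centering the terms gives
\begin{equation}\label{add}
p(x_j\mid\bx_{\setminus j})=1+\sum_{l\ne j}a_{jl}(x_j,x_l),
\end{equation}
where $a_{jl}$ is continuous and centered in each argument. For such $\mu$ we use the following terms.
\begin{itemize}
\item A value $x_j$ \emph{responds to} feature $l$ if $a_{jl}(x_j,\cdot)\not\equiv0$. Conditioning on other features changes neither additivity nor this relation.
\item The graph $G$ joins $j$ and $l$ if some value of $j$ responds to $l$. This means that $\log p$ has a nonzero mixed difference in $(x_j,x_l)$, so the relation is symmetric. The components of $G$ are independent. Conversely, independent products of additive distributions are additive.
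\item Distinct edges $ij$ and $jk$ are \emph{linked} if some value of $j$ responds to both $i$ and $k$. The \emph{link classes} are the classes of the equivalence relation that this generates.
\item An edge $ij$ is \emph{heavy} if $i$ and $j$ have degree at least three and at least three other features are adjacent to $i$ or $j$.
\item Values $x,x'$ of a feature are \emph{equivalent} if $p(x,\cdot)=p(x',\cdot)$. A feature is \emph{binary} if it has exactly two equivalence classes. Every value of a binary feature responds to all its neighbors, because the $a_{jl}$ are centered.
\item $\mu$ is a \emph{refinement} of the distribution of $Y=(\tau_j(X_j))_j$ if the $\tau_j$ are continuous and finite-valued and $p$ is a function of $Y$. In other words, each $X_j$ is $Y_j$ with private noise. Refinement preserves additivity.
\end{itemize}

\section{Theorems}
\begin{thm}\label{crit}
The following are equivalent.
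\begin{itemize}
\item[(a)] Some ID satisfies (P7).
\item[(b)] Some ID satisfies $\sum_{|J|\le m}\cH_J=\Pi_m$ for every $m$.
\item[(c)] Some ID satisfies $\sum_{|J|\le m}\cH_J=\Pi_m$ for one $m$ with $1\le m\le d-2$.
\item[(d)] $\mu$ is additive.
\end{itemize}
The ID in (a) is unique, and it is generalized functional ANOVA.
\end{thm}

This criterion is proved in Section 5.1. The main work is to find the distributions that satisfy it.

\begin{thm}\label{cont}
Suppose that every $\cX_j$ is connected. An ID satisfying (P7) exists if and only if $\mu$ is a \emph{handshake distribution}, that is,
\begin{equation}\label{hand}
p(\bx_D)=\prod_{j<l}\bigl(1+c_{jl}(x_j,x_l)\bigr),
\end{equation}
where $c_{jl}(x_j,x_l)=c_{lj}(x_l,x_j)>-1$ is continuous and centered in each argument, and for each $j$ and $x_j$ at most one $l$ has $c_{jl}(x_j,\cdot)\not\equiv0$.

If the $\cX_j$ are intervals and $\mu$ has a positive Lebesgue density that is real-analytic near $\prod_j\cX_j$, such an ID exists if and only if the features form independent blocks of size at most two.
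\end{thm}

\begin{thm}\label{gen}
Let $d\ge5$, and let $\mu$ be additive with $G$ connected. Then $\mu$ belongs to one of the following families, which are defined in Section 4:
\begin{itemize}
\item[(a)] urns;
\item[(b)] rings;
\item[(c)] books;
\item[(d)] patchworks in which each piece is a pair, or a triple containing a binary feature.
\end{itemize}
All these distributions are additive. If no feature is binary, $\mu$ is an urn or a handshake distribution. The classification fails for $d=4$.
\end{thm}

\begin{rem}
The terms of order at most $m$ in MID of order $m$ sum to $\Pi_mf$. Hence, for $1\le m\le d-2$, they can be the terms of an ID only when $\mu$ is additive. By Theorem \ref{cont}, this excludes every Gaussian distribution truncated to a box whose precision matrix has two nonzero off-diagonal entries in one row.
\end{rem}

Theorems \ref{cont} and \ref{gen} rest on the next proposition, which is proved in Section 5.3.

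\begin{prop}\label{main}
Let $\mu$ be additive.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item $\mu$ is a patchwork with one piece for each link class. If no two edges are linked, it is a handshake distribution.
\item If $ij$ and $jk$ are linked and $ik$ is not an edge, then $j$ has degree two, and $i$ and $k$ are binary. If moreover $G$ is connected and $d\ge4$, then $\mu$ is a ring.
\item No value responds to two features whose spaces are both connected.
\item If $G$ is connected and a heavy edge is linked to another edge, then $\mu$ is an urn or a book.
\item Suppose that two edges of a triangle are linked, and that one of its features has a value responding to neither of the other two. Then one of those two is binary.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{cont}]
By Theorem \ref{crit}, necessity follows from (3) and (1), and sufficiency from Section 4.1. In the analytic case the $a_{jl}$ are analytic, and (3) gives $a_{jl}a_{jl'}\equiv0$ for $l\ne l'$. Thus every vertex has degree at most one. Independent blocks of size at most two are clearly additive.
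\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
Section 4 proves additivity and treats $d=4$. Suppose that $\mu$ is not an urn, a ring or a book. By (2), any two linked edges lie in a triangle. By (4), a heavy edge is linked to no edge.

Suppose that $ij$ is linked to some edge and lies in two triangles $ijk$ and $ijl$. It is not heavy, so $k$ and $l$ are the only other neighbors of $i$ and $j$. Since $G$ is connected and $d\ge5$, one of them, say $k$, has a neighbor outside $\{i,j,k,l\}$. Then $ik$ and $jk$ are heavy, so $ij$ is linked only within $ijl$. Thus every edge is linked within at most one triangle, and every link class is a single edge or lies in a triangle.

A class cannot consist of just two edges $ij,jk$. Otherwise (2), applied to its piece, shows that every value of $i$ responds to $j$, which links $ik$ to $ij$. If a class is a whole triangle, one of its vertices has an outside neighbor. A value responding to that neighbor responds to neither of the other two vertices, so (5) gives a binary feature. Together with (1), this proves (d). Rings and books also contain binary features, which gives the assertion about their absence.
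\end{proof}

\section{Examples}
\subsection{Patchworks and Handshake Distributions}
A \emph{patchwork} has $p\propto\prod_ep_e$. Each \emph{piece} $p_e$ is the density of an additive distribution of a subset of the features, with full conditionals $q_j^e=p_e/\int p_e\,d\mu_j$. We require that, for each $j$ and $x_j$, at most one $e$ has $q_j^e(x_j\mid\cdot)\not\equiv1$. Then
\[\prod_eq_j^e=1+\sum_e(q_j^e-1).\]
This product integrates to one over $x_j$, so it is the full conditional of $p$. Hence patchworks are additive.

Handshake distributions are patchworks of pairs. For an example on $[0,1]^d$, take nonzero smooth centered functions $\phi_l$ with $|\phi_l|<1$ and disjoint supports. Put $c_{jl}=\phi_l(x_j)\phi_j(x_l)$ on the edges of a given graph, and $c_{jl}=0$ elsewhere. Thus every graph occurs with a smooth density.

Triples cannot be omitted from Theorem \ref{gen}. Let $Z$ take the values $0,1,2,3$ with probabilities proportional to $1,2,1,1$. Given $Z$, let two binary features have the respective tables
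\[
\frac1{64}\begin{pmatrix}15&21\\21&7\end{pmatrix},\quad
\frac1{64}\begin{pmatrix}20&20\\20&4\end{pmatrix},\quad
\frac1{64}\begin{pmatrix}10&30\\14&10\end{pmatrix},\quad
\frac1{64}\begin{pmatrix}10&14\\30&10\end{pmatrix}.
\]
Both regression slopes equal $-1/3$ in every table. The first table is also the marginal table, and the entrywise ratio of each table to it is additive. The distribution is therefore additive. The value $Z=0$ responds to neither feature, so it can be split in two and used for a handshake with a further feature.

\subsection{Urns and Rings}
An \emph{urn} is a refinement of a distribution on color sequences of the form
\[P(y)\propto\prod_c\prod_{h=0}^{n_c(y)-1}(a_c+h\lambda).\]
Here $n_c(y)$ counts the color $c$, $a_c>0$, and $a_c+(d-1)\lambda>0$. P\'olya urns have $\lambda>0$, and sampling without replacement has $\lambda<0$. The full conditional is a constant multiple of $a_c+\lambda n_c(y_{\setminus j})$, which is additive. The examples of El-Dakkak et al.\ (2014) are refinements of this kind.

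A \emph{ring} is, after reordering the features, a refinement of a distribution on $\{\pm1\}^d$ proportional to
\[
\exp\Bigl(\sum_{j<d}b_jy_jy_{j+1}+b_dy_dy_1\Bigr)\quad\text{or}\quad
\exp\Bigl(b_0y_1+\sum_{j<d}b_jy_jy_{j+1}+b_dy_d\Bigr).
\]
At a vertex with two neighbors, the conditional mean is an odd function of two signs and hence linear, as in Glauber (1963). So rings are additive.

\subsection{Books}
A book has two \emph{hubs} and $d-2$ \emph{pages}. Each page is adjacent to the two hubs only. Fix $0<\theta<1$ and $s_k,t_k>0$. The pages are independent centered variables $\zeta_k$ whose two values are the roots of
\begin{equation}\label{zeta}
\zeta_k^2=1+(s_k-t_k)\zeta_k.
\end{equation}
They determine the masses of colors $k^+$, $k^-$ and $0$:
\[
\pi_{k^+}=\frac{\theta(1+s_k\zeta_k)}{s_k(s_k+t_k)},\qquad
\pi_{k^-}=\frac{\theta(1-t_k\zeta_k)}{t_k(s_k+t_k)},\qquad
\pi_0=1-\sum_k\frac{\theta}{s_kt_k}.
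\]
These sum to one. We require every mass to exceed $\theta$, except that color $0$ may have mass zero and be omitted. Given the pages, the hubs take the colors $c,c'$ with probability
\begin{equation}\label{two}
\frac{\pi_c\,(\pi_{c'}-\theta\mathbf 1\{c=c'\})}{1-\theta}.
\end{equation}
A \emph{book} is a refinement of this distribution, with one further freedom. When both hubs have color $0$, their values may follow any fixed coupling of their within-color distributions that has a positive continuous density. For example, $s_k=t_k=s<1/2$ and $\theta=s^2/(d-2)$ give a book for every $d$.

\begin{prop}
Books are additive.
\end{prop}
\begin{proof}
The conditional probability of color $c$ at a hub is $(\pi_c-\theta\mathbf 1\{c=c'\})/(1-\theta)$. The coupling within color $0$ adds a function of the two hub values only. So the conditionals of the hubs are additive. For page $k$, omit the index. Equation \eqref{zeta} gives
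\begin{align*}
(1+s\zeta)(1-t\zeta)&=(1-st)\bigl(1+(s-t)\zeta\bigr),\\
(1+s\zeta)\bigl(1+s\zeta-s(s+t)\bigr)&=(1-st)(1+2s\zeta),
\end{align*}
and the same with $(s,t,\zeta)$ replaced by $(t,s,-\zeta)$. Hence the conditional density of the page is $1+(\sigma_c+\sigma_{c'})\zeta$, where $\sigma_{k^+}=s$, $\sigma_{k^-}=-t$, and $\sigma_c=0$ otherwise.
\end{proof}

\subsection{An Exception with Four Features}
On $\{\pm1\}^4$, prescribe the full conditionals $\frac12(1+y_j\sum_{l\ne j}b_{jl}y_l)$ with symmetric coefficients
\[b_{12}=b_{34}=a,\qquad b_{13}=b_{24}=b,\qquad b_{14}=b_{23}=c,\]
where $0<a<b<c$ and $a+b+c<1$. The first conditional gives $(y_1,y_2)$ the odds ratio $((1+a)^2-u^2)/((1-a)^2-u^2)$ with $u=by_3+cy_4$. The second gives the same expression with $u=cy_3+by_4$, which has the same square. The other pairs are alike, so the conditionals are compatible by Lemma \ref{compat} below. Every value responds to three features, which excludes (b), (c) and (d) of Theorem \ref{gen}. The unequal coefficients exclude (a).

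\section{Proof}
\subsection{Proof of Theorem \ref{crit}}
The norms of $L^2(\mu)$ and $L^2(\bigotimes_j\mu_j)$ are equivalent. Let $V_J=\bigoplus_{K\subseteq J}V_K^0$ be the Hoeffding decomposition under the product measure, and put $V_{<J}=\sum_{K\subsetneq J}V_K$. This decomposition shows that all sums of spaces $V_J$ are closed, that $V_J=\bigcap_{j\notin J}V_{\setminus j}$, and that $V_J\cap V_{\le m}\subseteq V_{<J}$ when $|J|>m$.

Let $W_J$ be the orthogonal complement of $V_{<J}$ in $V_J$ under $\mu$. By induction, $V_J=\sum_{K\subseteq J}W_K$. The sum is direct: in a vanishing sum, a nonzero term with maximal $K$ would be the only one with a nonzero $V_K^0$ component. The associated projections $\mathcal G_J$ onto $W_J$ define generalized functional ANOVA. They clearly satisfy (P1) and (P3)--(P5). They satisfy (P2) because $V_{\setminus j}=\bigoplus_{K\not\ni j}W_K$, and (P6) because $W_J=V_J^0$ under independence. Thus this method is an ID under our assumptions, although Iwasawa and Matsumori (2024, Section 4.5) do not count it as one.

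(a)$\Rightarrow$(b)$\Rightarrow$(c). By (P3), the terms of order at most $m$ span $V_{\le m}$. By (P7), the remaining terms are orthogonal to it. Likewise $\cH_J(f)\in W_J$, so $\cH_J=\mathcal G_J$, which proves uniqueness.

(c)$\Rightarrow$(d). By (P2), $\Pi_m$ preserves $V_{\setminus j}$. Being self-adjoint, it commutes with $\mathcal C_j=\E[\,\cdot\mid\mathbf X_{\setminus j}]$. Take distinct $j,l,l'$ and a set $K$ of $m-1$ further features. For continuous $g\in V_j$ and $h\in V_K$, the continuous function $h\,\mathcal C_jg=\mathcal C_j(hg)$ lies in $V_{\le m}$. Its mixed difference over $K\cup\{l,l'\}$ therefore vanishes. Choose $h$ to be one at a given corner of the difference in $\bx_K$ and zero at the other corners. It follows that the mixed differences of $\mathcal C_jg$ in $(x_l,x_{l'})$ vanish. As $g$ is arbitrary, $\mu$ is additive.

(d)$\Rightarrow$(a). If $j\in K$, then \eqref{add} shows that $\mathcal C_j$ maps $V_K$ into $\sum_{l\ne j}V_{(K\setminus\{j\})\cup\{l\}}$. Otherwise it fixes $V_K$. Thus $\mathcal C_j$ preserves $V_{\le m}$ and commutes with $\Pi_m$. Hence $\Pi_m$ preserves every $V_{\setminus j}$, and so every $V_J$. For $g\in W_J$ with $|J|>m$, we get $\Pi_mg\in V_{<J}$, and therefore $\|\Pi_mg\|^2=\langle g,\Pi_mg\rangle=0$. This is (P7). \qed

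\begin{rem}\label{marg}
The last step shows that $\Pi_1$ commutes with every $\E[\,\cdot\mid\mathbf X_J]$. Hence the marginals of an additive distribution are additive.
\end{rem}

\subsection{Lemmas}
The first lemma is a standard compatibility criterion (compare Besag, 1974).

\begin{lem}\label{compat}
Let $q_j(x_j\mid\bx_{\setminus j})$ be positive continuous conditional densities. Suppose that $\log q_j$ and $\log q_l$ have the same mixed differences in $(x_j,x_l)$ for all $j\ne l$. Then the $q_j$ are the full conditionals of a unique positive continuous density.
\end{lem}
\begin{proof}
Expand $\log q_j=\sum_Kh_{j,K}(\bx_K)$, where $h_{j,K}$ is the mixed difference over $K$ from a fixed base point. By hypothesis, $h_K:=h_{j,K}$ is the same for all $j\in K$. Then $\sum_{K\ne\emptyset}h_K-\log q_j$ does not depend on $x_j$, so $\exp\sum_{K\ne\emptyset}h_K$ is proportional to a solution. The ratio of two solutions depends on no variable.
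\end{proof}

\begin{lem}\label{convex}
(a) For fixed functions $g_0,g_1$, at most two positive continuous probability densities have the form $1/(g_0+tg_1)$ with $t\in\mathbb R$.

(b) Let $h(w\mid s,t)$ be positive continuous probability densities in $w$, indexed by a product of two sets. Suppose that $h$ is additive in $(s,t)$, has the form $\phi(w,s)\psi(w,t)\omega(s,t)$, and depends on both $s$ and $t$ at some $w_0$. Then $s\mapsto h(\cdot\mid s,t)$ takes exactly two values, and likewise for $t$. An increment in $s$ or $t$ that is nonzero at $w_0$ is nonzero at every $w$.
\end{lem}
\begin{proof}
(a) If $g_1\not\equiv0$, then $t\mapsto\int1/(g_0+tg_1)$ is strictly convex between any two admissible values of $t$.

(b) Choose $t,t'$ such that $\delta(w)=h(w\mid s,t')-h(w\mid s,t)$ is nonzero at $w_0$. The product form gives
\[1+\frac{\delta(w)}{h(w\mid s,t)}=\xi(s)\eta(w)\]
for some functions $\xi,\eta$. Taking $w=w_0$ shows that $\xi$ is not constant, so $\delta$ has no zeros. Now apply (a) to $1/h=(\xi\eta-1)/\delta$. The rest follows by additivity and symmetry.
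\end{proof}

From now on $\mu$ is additive. For an edge $ij$, we write $x=x_i$, $y=x_j$, and $r$ for the remaining variables.

\begin{lem}\label{binary}
If the conditional density $p(\cdot\mid x,r)$ of feature $j$ takes exactly two values as $x$ varies, then $i$ is binary.
\end{lem}
\begin{proof}
By additivity, the resulting two cells of $\cX_i$ do not depend on $r$. A value $x$ that does not respond to $j$ would satisfy $p(\cdot\mid x,r)=p(\cdot\mid r)$, which is a proper mixture of the two densities. So every value responds to $j$. For $x,x'$ in one cell, Bayes' rule gives $p(x\mid y,r)=\kappa(r)p(x'\mid y,r)$. Taking a nonzero increment in $y$ shows that $\kappa$ is constant, and taking expectations gives $\kappa=1$. Thus $x$ and $x'$ are equivalent.
\end{proof}

\begin{lem}\label{heavy}
If $ij$ is heavy, there are $\lambda\ne1$ and a continuous function $K$ such that
\begin{equation}\label{K}
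p(x\mid y,r)=(1-\lambda)p(x\mid r)+K(x,y),\qquad
p(y\mid x,r)=(1-\lambda)p(y\mid r)+K(x,y).
\end{equation}
\end{lem}
\begin{proof}
A \emph{move} $n$ changes one coordinate of $r$ from one value to another. Let $\alpha_n(x)$, $\beta_n(y)$, $u_n(x)$, $v_n(y)$ be the resulting increments of $p(x\mid r)$, $p(y\mid r)$, $p(x\mid y,r)$, $p(y\mid x,r)$. By Remark \ref{marg}, they do not depend on the other variables. On centered continuous functions, define
\[B\beta=\int p(\cdot\mid y,r)\beta(y)\,d\mu_j(y),\qquad C\alpha=\int p(\cdot\mid x,r)\alpha(x)\,d\mu_i(x).\]
These operators do not depend on $r$, and
\[u_n=\alpha_n-B\beta_n,\qquad v_n=\beta_n-C\alpha_n.\]
Call a move \emph{active} if $(\alpha_n,\beta_n)\ne0$. Every other feature adjacent to $i$ or $j$ has an active move.

For moves $m,n$ at different features, take the mixed difference of the identity $p(x\mid y,r)p(y\mid r)=p(y\mid x,r)p(x\mid r)$ and substitute for $u$ and $v$. This gives
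\begin{equation}\label{T}
T_{mn}:=B\beta_m\otimes\beta_n+B\beta_n\otimes\beta_m=\alpha_m\otimes C\alpha_n+\alpha_n\otimes C\alpha_m.
\end{equation}
If $T_{mn}=0$, all four summands vanish. Indeed, this is clear for the first two if $\beta_m,\beta_n$ are linearly independent, and otherwise those two are equal. The same argument applies to the last two.

We claim that there is a $\lambda$ with
\begin{equation}\label{lam}
B\beta_n=\lambda\alpha_n,\qquad C\alpha_n=\lambda\beta_n\qquad\text{for all moves }n.
\end{equation}

\emph{Case 1: all $T_{mn}$ vanish.} Suppose that $B\beta_m\ne0$ for a move at feature $k$. Then $\beta_n=0$ for all moves at other features. At least two of those features have active moves, and these have $\alpha_n\ne0$. Hence $C\alpha_n=0$ for every move. So $v_n=0$ for all moves away from $k$, and $j$ has degree at most two, a contradiction. By symmetry, \eqref{lam} holds with $\lambda=0$.

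\emph{Case 2: $T_{12}\ne0$ for some moves $1,2$.} Let $3$ be an active move at a third feature. If $\beta_3\ne0$, then $T_{13}$ or $T_{23}$ is nonzero, so $\alpha_3\ne0$. The converse holds by symmetry. Thus $\alpha_n,\beta_n\ne0$ for $n=1,2,3$.

Fix $r$, and use the inner products with weights $1/p(x\mid r)$ and $1/p(y\mid r)$. Then $C$ is the adjoint of $B$. Regard $S^\alpha=\alpha_m\otimes\alpha_n+\alpha_n\otimes\alpha_m$ and the analogous $S^\beta$ as self-adjoint operators. Equation \eqref{T} reads $BS^\beta=S^\alpha B$. Together with its adjoint, it shows that $BC$ commutes with $S^\alpha$. Let $\hat\alpha_n$ be the unit vector along $\alpha_n$. Each of $\hat\alpha_m\pm\hat\alpha_n$ is zero or an eigenvector of $S^\alpha$ for a simple nonzero eigenvalue. It is therefore zero or an eigenvector of $BC$.

If $\hat\alpha_1$ were not an eigenvector of $BC$, it would be a sum $\epsilon+\epsilon'$ of eigenvectors with different eigenvalues, in a unique way. Both $\hat\alpha_2$ and $\hat\alpha_3$ would then equal $\pm(\epsilon-\epsilon')$, so one of $\hat\alpha_2\pm\hat\alpha_3$ would be a nonzero vector that is not an eigenvector. Hence all three $\alpha_n$ are eigenvectors. Considering their sums again shows that they share an eigenvalue $\kappa$. Similarly, the $\beta_n$ are eigenvectors of $CB$ with one eigenvalue $\kappa'$, and $\kappa'>0$ because $T_{12}\ne0$.

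Apply $C$ to the first factor of \eqref{T}. In the symmetric algebra, which has no zero divisors, we obtain $\kappa'\beta_m\beta_n=(C\alpha_m)(C\alpha_n)$ for the three pairs. Multiplying two of these identities and cancelling the third gives $\kappa'\beta_n^2=(C\alpha_n)^2$. Thus $C\alpha_n=\pm\sqrt{\kappa'}\beta_n$, and the pair identities make the signs agree. Write $C\alpha_n=\lambda\beta_n$. Applying $CB$ gives $\kappa=\kappa'=\lambda^2$, and applying $B$ gives $B\beta_n=\lambda\alpha_n$. Now $T_{12},T_{13},T_{23}$ are all nonzero. Any other active move can be treated together with two of the moves $1,2,3$, which proves \eqref{lam}.

Consequently $u_n=(1-\lambda)\alpha_n$ and $v_n=(1-\lambda)\beta_n$. Some $u_n$ is nonzero, so $\lambda\ne1$. Hence \eqref{K} holds with two functions $K$ and $K'$ of $(x,y)$. Bayes' rule gives
\begin{equation}\label{col}
K(x,y)\,p(y\mid r)=K'(x,y)\,p(x\mid r),
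\end{equation}
and taking the expectation over $r$ gives $K=K'$.
\end{proof}

\subsection{Proof of Proposition \ref{main}}

\paragraph{(1)} For a link class $e$, put $q_j^e=1+\sum_{l:\,jl\in e}a_{jl}$. For fixed $x_j$, at most one class has $q_j^e\not\equiv1$. So the $q_j^e$ are positive conditional densities with product $p(x_j\mid\bx_{\setminus j})$. Only the factor whose class contains $jl$ depends on $x_l$. Hence the mixed difference of $\log q_j^e$ in $(x_j,x_l)$ equals that of $\log p$ if $jl\in e$, and is zero otherwise. Lemma \ref{compat} supplies the pieces $p_e$, and its uniqueness statement gives $p\propto\prod_ep_e$.

Suppose that $e$ is a single edge $jl$, and let $m_j,m_l$ be the marginal densities of $p_e$. Then $m_j=\int m_l(1+a_{jl})\,d\mu_l$ is an average of $m_l$ with positive weights, and conversely. Comparing maxima shows that both are constant. So $p_e=1+a_{jl}$, which yields \eqref{hand} when no edges are linked.

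\paragraph{(2)} Fix the variables $r$ other than $x=x_i$, $y=x_j$ and $z=x_k$. Since $ik$ is not an edge, $p(y\mid x,z,r)$ has the form in Lemma \ref{convex}(b). By Lemma \ref{binary}, $i$ and $k$ are binary.

Choose changes $x\to x'$ and $z\to z'$ whose increments $\delta(y)$ and $\delta'(y)$ have no zeros. By the product form, the cross ratio
\[
\frac{p(y\mid x,z,r)\,p(y\mid x',z',r)}{p(y\mid x,z',r)\,p(y\mid x',z,r)}
=1-\frac{\delta(y)\delta'(y)}{p(y\mid x,z',r)\,p(y\mid x',z,r)}
\]
does not depend on $y$. Changing $r$ therefore multiplies the last denominator by a constant. It also adds the same centered function of $y$ to both of its positive factors. That function has constant sign, so it is zero. Hence $j$ has degree two.

If $k$ has another neighbor $l$, then $l$ is not adjacent to $j$, and $jk$ and $kl$ are linked because $k$ is binary. So the argument can be repeated in both directions. A connected $G$ is thus a path or a cycle, and all features are binary when $d\ge4$. Code their classes by $\pm1$. Since $G$ has no triangle, $\log p$ is a sum of vertex and edge terms. At a vertex of degree two, the conditional mean is $\tanh(h+bs+b's')$, where $s,s'$ are the neighboring signs and $bb'\ne0$. Additivity requires
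\[\tanh(h+t)+\tanh(h-t)=\frac{2\sinh2h}{\cosh2h+\cosh2t}\]
to agree at $t=b+b'$ and $t=b-b'$. So $h=0$, and $\mu$ is a ring.

\paragraph{(3)} Suppose that a value $z$ responds to two features with connected spaces, whose values we write $x$ and $y$. Condition on all other features. Choose $z'$ such that $u(x)=p(x\mid y,z')-p(x\mid y,z)$ is not identically zero, and put
\[v(y)=p(y\mid x,z')-p(y\mid x,z),\qquad R(x,y)=\frac{p(z'\mid x,y)}{p(z\mid x,y)}.\]
If $v\equiv0$, then $R$ is a nonconstant function of $x$ alone, and $R\,p(z\mid x,y)$ is not additive. So $v\not\equiv0$. Both $u$ and $v$ are centered. By connectedness, the open sets $\Omega=\{u\ne0\}$ and $\Omega'=\{v\ne0\}$ have boundary points $x_0$ and $y_0$. Write
\[
\frac{p(z\mid x,y)}{p(z\mid x_0,y_0)}=1+a+b,\qquad
\frac{p(z'\mid x,y)}{p(z'\mid x_0,y_0)}=1+a+\alpha+b+\beta,
\]
where $a(x),\alpha(x)$ vanish at $x_0$ and $b(y),\beta(y)$ vanish at $y_0$. Abbreviate $Q(x\mid y)=p(x\mid y,z)$. Since $u(x_0)=0$, Bayes' rule gives
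\begin{equation}\label{u}
\frac{u(x)}{Q(x\mid y)}=\frac{R(x,y)}{R(x_0,y)}-1=\frac{\alpha(1+b)-a\beta}{(1+a+b)(1+b+\beta)}.
\end{equation}
In particular, $u=Q(\cdot\mid y_0)\,\alpha/(1+a)$. So $\alpha$ has the sign of $u$, and similarly $\beta$ has the sign of $v$. By \eqref{u}, $a=0$ outside $\Omega$, and similarly $b=0$ outside $\Omega'$. Write $a=-s(x)\alpha$ on $\Omega$ and $b=-t(y)\beta$ on $\Omega'$. For $x\in\Omega$, \eqref{u} gives
\[\frac{Q(x\mid y)}{Q(x\mid y_0)}=\frac{(1+a+b)(1+b+\beta)}{(1+a)(1+b+s\beta)}.\]
Let $x\to x_0$ within $\Omega$. The left side has a positive limit, so $s(x)$ has a finite limit $s_0$, and
\begin{equation}\label{x0}
\frac{Q(x_0\mid y)}{Q(x_0\mid y_0)}=\frac{(1+b)(1+b+\beta)}{1+b+s_0\beta}.
\end{equation}
Define $t_0$ symmetrically, and put $\xi=\alpha/(1+a+t_0\alpha)$ and $\eta=\beta/(1+b+s_0\beta)$. Both denominators are positive. For $x\in\Omega$, we obtain
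\[
\chi(x,y):=\frac{Q(x\mid y)\,Q(x_0\mid y_0)}{Q(x\mid y_0)\,Q(x_0\mid y)}
=\frac{1+a+b}{(1+a)(1+b)}\cdot\frac1{1+(s-s_0)\eta}.
\]
As $\chi$ is a cross ratio of $p(x,y\mid z)$, the same formula holds for $y\in\Omega'$ and all $x$, with $(t-t_0)\xi$ in place of $(s-s_0)\eta$. Comparing the two on $\Omega\times\Omega'$ gives a constant $\kappa$ with $s=s_0+\kappa\xi$ and $t=t_0+\kappa\eta$. Therefore
\[
\frac{\alpha}{1+a}=\frac{\xi}{1-t_0\xi},\qquad
\frac a{1+a}=-\frac{(s_0+\kappa\xi)\xi}{1-t_0\xi},
\]
and symmetrically for $\beta$ and $b$. For $y\in\Omega'$ and all $x$, substitution yields
\begin{align*}
\chi=\frac{1-\frac a{1+a}\frac b{1+b}}{1+\kappa\xi\eta}
&=\frac{1-t_0\xi-s_0\eta-\kappa\xi\eta}{(1-t_0\xi)(1-s_0\eta)}\\
&=1-(\kappa+s_0t_0)\frac{\alpha}{1+a}\,\frac{\beta}{1+b}.
\end{align*}
Multiply by $Q(x\mid y_0)$ and integrate over $x$. Since $u$ is centered, the ratio \eqref{x0} equals one on $\Omega'$. Dividing that identity by $1+b+s_0\beta$ gives
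\[(1-s_0\eta)\bigl(1+(1-s_0)\eta\bigr)=1+(t_0-s_0)\eta+\kappa\eta^2.\]
Because $\eta$ takes both signs, $t_0=1-s_0$ and $\kappa=-s_0t_0$. Hence $\chi=1$ and $Q(x\mid y)=Q(x\mid y_0)$ for $y\in\Omega'$.

By additivity, $p(x\mid y,w)=p(x\mid y_0,w)$ for $y\in\Omega'$ and every value $w$ of the third feature. Thus $p(w\mid x,y)$, with $y$ restricted to $\Omega'$, has the product form of Lemma \ref{convex}(b). At $w=z$ it depends on both variables, since $b$ is nonzero somewhere in $\Omega'$ and tends to zero at $y_0$. So the continuous map $x\mapsto p(\cdot\mid x,y)$ takes exactly two values on a connected space, a contradiction.

\paragraph{(4)} Let $ij$ be the heavy edge, and apply Lemma \ref{heavy}. Define the \emph{color} of $x$ to be the function $r\mapsto p(x\mid r)$, and define the color of $y$ likewise. The only possible constant color is $1$. By \eqref{col}, $K(x,y)=0$ unless the two colors agree. Also, $K$ has integral $\lambda$ in each argument.

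Let $x,x',y$ have the same color $c$, and suppose that $c$ depends on feature $k$. Some $y'$ has another color, because $\int p(y\mid r)\,d\mu_j=1$. Then $p(x,y'\mid r)=p(x',y'\mid r)$ for all $r$, so $a_{ki}(\cdot,x)=a_{ki}(\cdot,x')$. Hence
\[\frac{p(x,y\mid r)}{p(x',y\mid r)}=\frac{(1-\lambda)c(r)+K(x,y)}{(1-\lambda)c(r)+K(x',y)}\]
does not depend on $x_k$. This forces $K(x,y)=K(x',y)$.

If $\lambda=0$, it follows that $K$ vanishes on all nonconstant colors. A value with a nonconstant color then does not respond to the other end of $ij$, and a value with the constant color responds to nothing else. So $ij$ is not linked, contrary to the hypothesis.

Thus $\lambda\ne0$. Every color then occurs in both features, with mass at least $|\lambda|/\max|K|$, so there are finitely many colors. Integrating $K$ over a color in both arguments shows that its two masses are equal, say to $w_c$. On a nonconstant color we have $K=\lambda/w_c$, so the values of that color are equivalent. On the constant color, $K$ describes a coupling that does not depend on $r$. Put $\pi_c(r)=w_cc(r)$ and $\theta=-\lambda/(1-\lambda)$. Given $r$, the two colors have distribution \eqref{two}, and positivity gives $\theta<1$. The other neighbors of $i$, and also those of $j$, are the features on which some $\pi_c$ depends. Call this set $N$, so that $|N|\ge3$.

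\emph{Case A: some color $c_0$ does not depend on some $k\in N$.} Write $r=(z,r')$ with $z=x_k$. Fix $r'$, and take expectations over $z$ given $r'$. Write $\pi_c=\bar\pi_c(1+h_c(z))$ with $\E h_c=0$. The ratio $p(z\mid x,y,r')/p(z\mid r')$ equals $1$ at the colors $(c_0,c_0)$, and $1+h_c$ at $(c,c_0)$ and $(c_0,c)$. By additivity, it equals $1+h_c+h_{c'}$ at $(c,c')$. Comparing this with \eqref{two} through Bayes' rule gives
\begin{align}
h_c^2&=\E[h_c^2]+\bigl(2\E[h_c^2]-\theta/\bar\pi_c\bigr)h_c,\label{same}\\
h_ch_{c'}&=\E[h_ch_{c'}]\,(1+h_c+h_{c'})\qquad(c\ne c').\label{diff}
\end{align}
By \eqref{same}, each $h_c\not\equiv0$ takes exactly two values, both nonzero. For two such colors, \eqref{diff} shows that $M=\E[h_ch_{c'}]\ne0$. Also $1+M=\E[(1+h_c)(1+h_{c'})]>0$, so
\[(h_c-M)(h_{c'}-M)=M(1+M)\ne0.\]
Each of $h_c,h_{c'}$ is therefore a function of the other. Hence $h_c=\sigma_c\zeta$ for a single two-valued $\zeta$ with $\E\zeta=0$ and $\zeta^2=1+\gamma\zeta$. For distinct colors with nonzero coefficients, \eqref{diff} and \eqref{same} become
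\[\gamma=\sigma_c+\sigma_{c'},\qquad\theta/\bar\pi_c=\sigma_c(2\sigma_c-\gamma).\]
Since $\sum_c\bar\pi_c\sigma_c=0$, both signs occur. Three or more nonzero coefficients would all be equal, so there are exactly two, $s>0$ and $-t<0$. Then $\gamma=s-t$, and the two colors have $\bar\pi_c=\theta/(s(s+t))$ and $\theta/(t(s+t))$. In particular, $\theta>0$.

It remains to remove the dependence on $r'$. The two colors and the two level sets of $\zeta$ are determined by the increments of the $\pi_c$ in $z$, so they do not depend on $r'$. Choose the sign of $\zeta$ consistently. Changing the color of $x$ from $c_0$ to one of the two colors adds $s\zeta\,p(z\mid r')$ or $-t\zeta\,p(z\mid r')$ to the conditional density of $z$. By additivity, these increments do not depend on $r'$. Integrating them over $\{\zeta>0\}$ shows that $s/\sqrt{\gamma^2+4}$ and $t/\sqrt{\gamma^2+4}$ are constant. Their difference is strictly increasing in $\gamma$. Hence $\gamma$, $s$, $t$, $\zeta$, $p(z\mid r')$ and the two masses $\bar\pi_c$ do not depend on $r'$.

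Thus $k$ is a page. It is independent of $r'$, its only neighbors are $i$ and $j$, and its two colors depend on no other feature. Those colors put every other member of $N$ in Case A as well. By connectedness, $D=\{i,j\}\cup N$, and $\mu$ is a book.

\emph{Case B: every color depends on every $k\in N$.} The colors are now exactly the equivalence classes of $i$ and of $j$, and every value of $i$ responds to all of $N$. Since $i$ has degree at least four, (2) shows that $N$ is a clique. Every edge $ik$ is therefore heavy and linked. It cannot be in Case A, because $j$ does not have degree two. So every $k\in N$ has no neighbors outside $\{i,j\}\cup N$, and $G$ is complete.

Label the classes of each feature by the matching classes of $i$, and let $Y$ be the vector of labels. By the symmetry of \eqref{two}, its distribution is invariant under every transposition $(i\,k)$, and hence exchangeable. By \eqref{K},
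\[P(Y_i=c\mid Y_{\setminus i})-\lambda n_c(Y_{\setminus i})\]
does not depend on $Y_j$. By exchangeability, it is a constant $a_c$. These are the full conditionals of an urn, so $\mu$ is an urn by Lemma \ref{compat}.

\paragraph{(5)} Write the three variables as $x,y,z$, and let the value $z_0$ respond to neither $x$ nor $y$. Condition on all other features, and take densities with respect to the three conditional marginals. Let $\rho(x,y)=p(x,y)$, and let $P$ denote integration against $\rho$ in either variable. For a given $z$, write $p(z\mid x,y)=1+a(x)+b(y)$ with $a,b$ centered, and put
\[q_1=p(x\mid z)=1+a+Pb,\qquad q_2=p(y\mid z)=1+Pa+b.\]
We have $p(x\mid y,z_0)=p(y\mid x,z_0)=\rho$. Thus $u=p(x\mid y,z)-\rho$ is a function of $x$ alone, and $v=p(y\mid x,z)-\rho$ is a function of $y$ alone. The functions $u$ average to zero over $z$, and $q_1=Pq_2+u$. Bayes' rule gives
\begin{equation}\label{rho}
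\rho\,\bigl(a(x)-Pa(y)\bigr)=u(x)q_2(y),\qquad
\rho\,\bigl(b(y)-Pb(x)\bigr)=v(y)q_1(x).
\end{equation}

We first prove the following statement, whose mirror image holds by symmetry.
\begin{itemize}
\item[($*$)] If $Pa=0$, then $u=a$. If also $a\not\equiv0$, then $b=0$, and $\rho(x,\cdot)=1$ wherever $a(x)\ne0$.
\end{itemize}
Integrating the first identity in \eqref{rho} over $y$ gives $u=a$, and so $\rho(x,\cdot)=1+b$ on $\{a\ne0\}$. On that set, the left side of the second identity does not depend on $x$, whereas $q_1$ does. Hence $v=0$ and $b=0$, which proves ($*$).

If $Pa=Pb=0$ for all $z$, then ($*$) shows that no two edges of the triangle are linked. By symmetry, we may therefore fix $z$ with $Pa\not\equiv0$. As $Pa$ is not constant, \eqref{rho} shows that $u$ has no zeros and that the functions $1/\rho(\cdot,y)$ span the plane $\mathcal S$ with basis $1/u,\,a/u$. Let $w$ be one of the functions $1/\rho(\cdot,y)$.

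Some value $z'$, whose data we mark by primes, has $\int uu'w<0$. If $Pa'=0$, then $u'$ would be centered and supported on $\{x:\rho(x,\cdot)=1\}$, where $uw$ is constant. So $Pa'\not\equiv0$, and $1/u'\in\mathcal S$. If $1/u$ and $1/u'$ were linearly independent, $w$ would be a combination of them, and again $\int uu'w=0$. Hence $u'=-\kappa u$ with $\kappa>0$. By \eqref{rho}, $(a'-Pa')/q_2'=-\kappa(a-Pa)/q_2$. Taking a difference in $x$ shows that the densities $q_2'$ and $q_2$ are proportional, and hence equal. Thus
\[q_1-q_1'=(1+\kappa)u.\]

If $b=0$, then $p(x\mid y,z)=u(x)(1+a(x))/(a(x)-Pa(y))$, and the feature $y$ is binary by Lemmas \ref{convex}(a) and \ref{binary}. The same holds if $b'=0$. Otherwise $Pb$ and $Pb'$ are nonzero by ($*$), and the second identity in \eqref{rho} puts $1/q_1$ and $1/q_1'$ in $\mathcal S$. They form a basis, because $q_1$ and $q_1'$ are distinct densities. Write $1/u=c/q_1+c'/q_1'$ and $\omega=q_1'/q_1$. Then
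\[(1-\omega)(c\omega+c')=(1+\kappa)\omega.\]
This equation fails at $\omega=1$, so it has at most two roots. The density $\rho(x,\cdot)$ is determined by $\omega(x)$, so the feature $x$ is binary by Lemma \ref{binary}. \qed

\section{Conclusion}
An ID with uncorrelated orders exists exactly when the full conditionals of the features are additive, and least-squares optimality at a single order between $1$ and $d-2$ already forces this. For continuous features, the solutions are the handshake distributions in every dimension. For arbitrary feature spaces, the connected solutions with at least five features are urns, rings, books, and patchworks of pairs and triples. Outside the additive distributions, an analyst must choose between the ID requirements and optimal truncation.

Two matters remain open. When the feature spaces are not all connected, we describe the solutions on three or four features, including the triples in a patchwork, only by Theorem \ref{crit} and Proposition \ref{main}, and not by a list of parameters. We have also assumed a positive density throughout.

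\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Apley, D. W., \& Zhu, J. (2020). Visualizing the effects of predictor variables in black box supervised learning models. \emph{Journal of the Royal Statistical Society B, 82}, 1059--1086.
\item Asashiba, R., Kozuma, R., \& Iwasawa, H. (2025). midr: Learning from black-box models by maximum interpretation decomposition. arXiv:2506.08338.
\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society B, 36}, 192--236.
\item Bloznelis, M., \& G\"otze, F. (2001). Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. \emph{Annals of Statistics, 29}, 899--917.
\item Chastaing, G., Gamboa, F., \& Prieur, C. (2012). Generalized Hoeffding--Sobol decomposition for dependent variables: Application to sensitivity analysis. \emph{Electronic Journal of Statistics, 6}, 2420--2448.
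\item El-Dakkak, O., \& Peccati, G. (2008). Hoeffding decompositions and urn sequences. \emph{Annals of Probability, 36}, 2280--2310.
\item El-Dakkak, O., Peccati, G., \& Pr\"unster, I. (2014). Exchangeable Hoeffding decompositions over finite sets: A combinatorial characterization and counterexamples. \emph{Journal of Multivariate Analysis, 131}, 51--64.
\item Ferrere, B., Bousquet, N., Gamboa, F., \& Loubes, J.-M. (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
\item Glauber, R. J. (1963). Time-dependent statistics of the Ising model. \emph{Journal of Mathematical Physics, 4}, 294--307.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics, 19}, 293--325.
\item Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. \emph{Journal of Computational and Graphical Statistics, 16}, 709--732.
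\item Iwasawa, H., \& Matsumori, Y. (2024). Interaction decomposition of a prediction function. arXiv:2402.08239.
\item Kuskova, V. V., Zaytsev, D., \& Coppedge, M. (2026). When is interaction order identifiable? arXiv:2612.32822.
\item Peccati, G. (2004). Hoeffding-ANOVA decompositions for symmetric statistics of exchangeable observations. \emph{Annals of Probability, 32}, 1796--1829.
\item Sariev, H., \& Savov, M. (2024). Characterization of exchangeable measure-valued P\'olya urn sequences. \emph{Electronic Journal of Probability, 29}. arXiv:2305.10083.
\item Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Annals of Statistics, 22}, 118--171.
\end{list}
\end{document}
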